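# Found in the Interior: Monotonicity and Precision in Multi-Threaded Predicate Abstraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asynchronous shared-memory program is *monotone*: extra threads never disable a step. Its predicate abstractions need not be, which obstructs verification for unboundedly many threads. Kaiser, Kroening and Wahl repair their parametric abstraction by a monotone closure, and state that this preserves safety exactly. We show that it does not, and that abstract safety is undecidable even for finite-state programs with single-thread predicates. We then introduce the *monotone interior*. Given the abstraction, it yields an analysis that terminates, is sound for the program, and is at least as precise as the closure. If all predicates have known finite *width*, or all are Boolean combinations of linear equations over $\mathbb Z$ or $\mathbb Q$, every alarm is an error of the parametric abstraction. For predicates of known finite *index*, such as single-thread predicates and the comparisons $<$, $\le$, $=$ across threads, every alarm is even an error of the finer existential abstraction. The width condition is sharp: any predicate of infinite width, together with suitable predicates of width at most one, rules out such guarantees. The analysis takes Ackermannian time, which is unavoidable already for single-thread predicates.

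## 1 Introduction

This paper concerns programs in which an arbitrary number of threads run the same code and communicate through shared variables. Predicate abstraction replaces the data of each thread by finitely many bits. We use two kinds of predicates:

- **single-thread:** "my variable $l$ equals the shared variable $s$";
- **inter-thread:** "my copy of $l$ is smaller than that of every other thread".

For each thread count $n$, the predicates determine the *existential abstraction* $\hat{\mathcal P}^n$ of a program $\mathcal P$. Kaiser, Kroening and Wahl [17] overapproximate all these systems by the instances of one finite template, the *parametric abstraction* $\tilde{\mathcal P}$. They observe that a passive thread can block a step of $\tilde{\mathcal P}$, so the algorithms for well-structured systems [2, 13] do not apply. Their remedy is the *monotone closure* $\tilde{\mathcal P}_m$, which discards blocking threads. Their main theorem [17, Thm. 11] states that the closure is monotone, and that it is safe exactly when $\tilde{\mathcal P}$ is.

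Why does the second part matter? It promises a terminating, sound analysis that raises an alarm only if the abstraction itself has an error path. A false alarm could then be blamed on the abstraction, and never on the algorithm that explores it. We call such an analysis *faithful*.

This part of the theorem is false, as a program with two statements shows. No other effective construction of a decidable, safety-equivalent system can take the closure's place, because safety of $\tilde{\mathcal P}$ is undecidable even when $\mathcal P$ is finite-state.

Faithfulness, however, does not require deciding the safety of $\tilde{\mathcal P}$. An analysis may ignore abstract errors that it knows to be spurious. If a concrete state leads to an error, then so does every state obtained by adding threads. A backward search may therefore drop a configuration when some padded version of it does not lead to an error. This amounts to taking the largest upward-closed *subset* of each predecessor set, where the closure takes an upward-closed superset. We call the result the *monotone interior*.

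To summarize, our main result (Theorem 12) is a terminating, sound analysis that verifies every program the closure verifies. It has further guarantees under the following conditions.

1. It is faithful if all predicates have finite *width*, and bounds on the widths are known.
2. It is faithful if all predicates are Boolean combinations of linear equations over $\mathbb Z$ or $\mathbb Q$. This includes $l\ne l_P$, which has infinite width.
3. If all predicates have finite *index*, with known bounds, it verifies $\mathcal P$ whenever all $\hat{\mathcal P}^n$ are safe. For these predicates this exceeds the precision claimed in [17].

We also show that every predicate of infinite width excludes faithfulness once predicates of width at most one may be added (Corollary 14), and that faithful analysis is Ackermann-hard for single-thread predicates (Theorem 15). We do not treat predicate discovery or implementation. Proofs not given in the text are in the appendix.

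## 2 Programs and Their Abstractions

This section recalls the setting of [17]. All systems are symmetric in their threads, so we describe abstract states by counting.

### 2.1 Input Programs and Predicates

An *asynchronous program* $\mathcal P$ has shared variables, with valuations $s$, and local variables, with valuations $l$. The local variable $\mathit{pc}$ ranges over a finite set of locations that includes $\mathit{err}$. The program consists of an initial condition and a transition relation on pairs $(s,l)$.

A *state* of $\mathcal P^n$, for $n\ge2$, is a tuple $v=(s;l_1,\dots,l_n)$. It is initial if every $(s,l_i)$ is. In a step, one *active* thread $i$ updates $(s,l_i)$, and the other, *passive* threads keep their local valuations. A system is *safe* if no execution from an initial state brings a thread to $\mathit{err}$. A state *extends* $v$ if it arises from $v$ by appending zero or more threads. Any step from $v$ can also be taken from any extension of $v$.

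A *predicate* is a relation $Q(s,l,l_P)$. It is *single-thread* if it does not depend on $l_P$, and *inter-thread* otherwise. Predicates over shared variables alone count as single-thread.

Fix predicates $Q_1,\dots,Q_m$. In a state $v$, the *bit* of thread $a$ for $Q_i$ is true if $Q_i(s,l_a,l_p)$ holds for all $p\ne a$. The *type* of a thread consists of its location and its $m$ bits. Let $T$ be the finite set of types. A *configuration* is a vector $c\in\mathbb N^T$ with sum at least 2. The configuration $\alpha(v)$ counts the threads of each type in $v$. We write $\mathit{Err}$ for the set of configurations with a thread at $\mathit{err}$.

### 2.2 Existential and Parametric Abstraction

A *flow* is a triple $(a,a',f)$ with $a,a'\in T$ and $0\ne f\in\mathbb N^{T\times T}$. It describes a step in which the active thread changes type from $a$ to $a'$, while $f(p,p')$ passive threads change from $p$ to $p'$. Writing $\mathbf 1_t$ for unit vectors, it induces the transition
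$$
\mathbf 1_a+\sum_{p,p'}f(p,p')\,\mathbf 1_p\ \longrightarrow\ \mathbf 1_{a'}+\sum_{p,p'}f(p,p')\,\mathbf 1_{p'} .
$$
An *abstract system* consists of a set of flows and a set of initial configurations. A superscript $n$ restricts it to $n$ threads.

The **existential abstraction** $\hat{\mathcal P}$ has the flows of all concrete steps. Its initial configurations are the images of the initial states under $\alpha$.

The **parametric abstraction** $\tilde{\mathcal P}$ is given by a *template* $(\tilde{\mathcal R},\tilde{\mathcal I})$:

- $(a,a',p,p')\in\tilde{\mathcal R}$ if some concrete step, with any number of threads, takes the active thread from $a$ to $a'$ and some passive thread from $p$ to $p'$. We call that step a *realization*.
- $(a,p)\in\tilde{\mathcal I}$ if two different threads of some initial state have types $a$ and $p$.

A flow $(a,a',f)$ belongs to $\tilde{\mathcal P}$ if $f(p,p')>0$ implies $(a,a',p,p')\in\tilde{\mathcal R}$. A configuration is initial if one of its threads is related by $\tilde{\mathcal I}$ to each of the others. Thus $\tilde{\mathcal P}$ contains $\hat{\mathcal P}$.

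Realizations with at most $4m+2$ threads suffice [17, App. D]. The template is therefore computable whenever the finite systems $\hat{\mathcal P}^n$ are. If all predicates are single-thread, every thread count $n\ge2$ yields the same template.

The **monotone closure** $\tilde{\mathcal P}_m$ [17, Def. 10] adds a sink location. Suppose that the pair $(a,a')$ occurs in $\tilde{\mathcal R}$, but that there is no $p'$ with $(a,a',p,p')\in\tilde{\mathcal R}$. A passive thread of type $p$ then moves to the sink instead of blocking the step. Threads in the sink stay there.

## 3 From Safety Equivalence to Faithfulness

The closure is monotone, and it contains $\tilde{\mathcal P}$. It can, however, have errors that $\tilde{\mathcal P}$ does not have.

**Theorem 1.** *There is a finite-state program with two single-thread predicates such that, for every $n\ge2$, $\tilde{\mathcal P}^n$ is safe and $\tilde{\mathcal P}_m^n$ is not.*

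*Proof.* The program has a shared variable $x\in\{0,1,2\}$, initially 0. Threads start at $\ell_0$, where they may execute either of the atomic statements
$$
(1)\quad x:=1;\ \textbf{goto }\ell_1,\qquad\qquad (2)\quad \textbf{assume }x=2;\ \textbf{goto }\mathit{err}.
$$
The predicates are $x=0$ and $\mathit{pc}=\ell_1\wedge x=1$.

In $\tilde{\mathcal P}^n$ all threads start with type $(\ell_0,\mathsf T,\mathsf F)$, so the first step executes (1). It gives the active thread the type $g=(\ell_1,\mathsf F,\mathsf T)$, and all others the type $u=(\ell_0,\mathsf F,\mathsf F)$. A thread of type $g$ is never active. Every realization in which it is passive has $x=1$, hence executes (1) and leaves its type unchanged. So no thread reaches $\mathit{err}$.

Let $u'=(\mathit{err},\mathsf F,\mathsf F)$. A state with $x=2$ shows that $(u,u',u,u)\in\tilde{\mathcal R}$, while no tuple $(u,u',g,p')$ is in $\tilde{\mathcal R}$. In its second step the closure can thus send the thread of type $g$ to the sink and another thread to $\mathit{err}$. ∎

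The argument in [17, App. I] relies on the claim that a safe configuration stays safe when threads are removed. In our example $\{g,u,u\}$ cannot reach an error, but $\{u,u\}$ can. Removing $g$ also removes the information that $x\ne2$.

The failure is not specific to the closure. Safety is undecidable for arbitrary templates [17, Thm. 5], and this remains so for templates obtained by abstraction.

**Theorem 2.** *For finite-state programs with single-thread predicates, it is undecidable whether $\tilde{\mathcal P}^n$ is safe for all $n$. The same holds for $\hat{\mathcal P}^n$.*

We therefore ask directly for the guarantee that safety equivalence was meant to provide.

**Definition 3.** An *analysis* is an algorithm that receives a program, its predicates and its template, and always terminates with the answer *safe* or *alarm*. It is **sound** if it answers *safe* only when $\mathcal P^n$ is safe for all $n$. It is **faithful** if it is sound and answers *alarm* only when $\tilde{\mathcal P}^n$ is unsafe for some $n$.

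By Theorem 2, a faithful analysis for single-thread predicates must sometimes verify a program whose abstraction is unsafe. It cannot work by overapproximating $\tilde{\mathcal P}$.

## 4 The Monotone Interior

### 4.1 Padding

We need to know when a thread added to a configuration can also be added to each concrete state that it represents.

**Definition 4.** A **padding bound** is a pair $(\Pi,K)$, with $\Pi\subseteq T$ and $K\in\mathbb N$, that has the following property. Every state with more than $K$ threads of a type $t\in\Pi$ has an extension in which the old threads keep their types and some new thread has type $t$. The bound is **total** if $\Pi=T$. It is **exact** if a single new thread always suffices.

The extension need not be reachable. A padding bound induces two partial orders on configurations:
$$
\begin{aligned}
c\sqsubseteq d\ &\iff\ \text{for all }t,\ \ c_t=d_t\ \text{ or }\ K<c_t\le d_t,\\
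c\preceq d\ &\iff\ c\sqsubseteq d\ \text{ and }\ c_t=d_t\text{ for all }t\notin\Pi .
\end{aligned}
$$
The first is a well quasi-order and will give termination. The second describes padding and will give soundness. They coincide if the bound is total. For a set $X$ of configurations, let
$$
{\uparrow}X=\{d:\ c\sqsubseteq d\text{ for some }c\in X\},\qquad
\mathrm{Int}(X)=\{c:\ d\in X\text{ for all }d\succeq c\}.
$$

**Definition 5.** Let $\mathcal A$ be an abstract system, and let $\mathrm{Pre}(X)$ be the set of configurations with an $\mathcal A$-transition into $X$. The **monotone interior** of $\mathcal A$ is $U=\bigcup_jU_j$, where
$$
U_0=\mathit{Err},\qquad U_{j+1}=U_j\ \cup\ {\uparrow}\mathrm{Int}(\mathrm{Pre}(U_j)).
$$

For a total bound, $\mathrm{Int}(X)$ is the largest upward-closed subset of $X$, and the operator $\uparrow$ adds nothing.

*Proving the example.* For the program of Theorem 1, $(T,0)$ is a padding bound, since any thread can be duplicated. Comparable configurations then contain the same types. Let $Z$ be the set of configurations that contain $u$ and in which all bits are false. This set is upward closed, and $Z\subseteq\mathrm{Pre}(\mathit{Err})\subseteq\mathit{Err}\cup Z$ in $\tilde{\mathcal P}$. Statement (2) can only be taken from $Z$. Statement (1) creates a thread of type $g$, so it never leads into $Z$. Hence $U=\mathit{Err}\cup Z$, which contains no initial configuration.

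### 4.2 Computing the Interior

The sets $\mathrm{Pre}(U_j)$ need not be upward closed, so minimal elements do not describe them. Call a set of vectors of natural numbers *$B$-simple* if membership of $c$ depends only on the numbers $\min(c_t,B)$. Such a set is given by a finite table. An abstract system is $B$-simple if its initial set is, and if, for each $(a,a')$, so is its set of matrices $f$. By definition, $\tilde{\mathcal P}$ is 2-simple.

**Lemma 6.** *Let $B\ge1$, and let $\mathcal A$ and $X$ be $B$-simple. Then $\mathrm{Pre}(X)$ is $(|T|B+1)$-simple, and $\mathrm{Int}(X)$ and ${\uparrow}X$ are $B$-simple. Their tables are computable.*

We call a running time *Ackermannian* if it is bounded by the Ackermann function applied to a primitive recursive function of the input parameters [22].

**Theorem 7.** *Let $(\Pi,K)$ be a padding bound. Let $\mathcal A=\tilde{\mathcal P}$, or let the bound be exact and $\mathcal A=\hat{\mathcal P}$. Suppose $\mathcal A$ is given as a $B$-simple system. Then a table for $U$ is computable in time Ackermannian in $|T|+K+B$, and:*

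1. *if a state $v$ can reach an error in $\mathcal P$, then $\alpha(v)\in U$;*
2. *every configuration in $U$ can reach an error in $\tilde{\mathcal P}_m$;*
3. *if the bound is total, every configuration in $U$ can reach an error in $\mathcal A$.*

For a total bound, one computable set thus lies between the concretely and the abstractly unsafe configurations, for all thread counts at once.

### 4.3 Predicates That Admit Padding

Duplicating a thread can falsify a bit such as "my value is the unique minimum". The width of a predicate limits how many threads can be affected in this way.

**Definition 8.** A *pattern of size $k$* for $Q$ consists of valuations $s,x_1,\dots,x_k,y_1,\dots,y_k$ such that
$$
Q(s,x_i,y_j)\iff i\ne j .
$$
The **index** of $Q$ is the supremum of the sizes of its patterns. The **width** of $Q$ is the supremum over patterns with $x_i=y_i$ for all $i$.

The width is at most the index. The table gives examples, with $l$ ranging over the integers. For instance, a pattern of size 2 for $l<l_P$ would require $x_1<y_2\le x_2<y_1\le x_1$.

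| Predicate | Width | Index |
|---|---|---|
| any single-thread predicate | $\le1$ | $\le1$ |
| $G(s,l)\wedge G(s,l_P)$, e.g. $s>\max(l,l_P)$ | $\le1$ | $\le1$ |
| $l\le l_P$ | 0 | 1 |
| $l<l_P$ | 1 | 1 |
| $l=l_P$ | 0 | 2 |
| $l+1\ne l_P$ | 0 | $\infty$ |
| $l\ne l_P$ | $\infty$ | $\infty$ |

**Lemma 9.** *Let $\mathcal W$ be a set of inter-thread predicates whose widths sum to at most $K$. Let $\Pi$ consist of the types whose bits are false for all inter-thread predicates outside $\mathcal W$. Then $(\Pi,K)$ is an exact padding bound.*

When duplication fails, it may still be possible to pad with new values. Call the predicates *equational* if, for $D=\mathbb Z$ or $D=\mathbb Q$, every variable ranges over $D$ or a finite subset of it, and every predicate is a Boolean combination of linear equations with rational coefficients. This places no restriction on the statements of the program.

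**Lemma 10.** *Equational predicates have a total padding bound, computable from them in elementary time.*

Finite index lets us apply Theorem 7 to the existential abstraction itself.

**Lemma 11.** *If the indices of the inter-thread predicates sum to at most $\iota$, then $\hat{\mathcal P}$ is $(6\iota+2)$-simple. Its tables are thus determined by the systems $\hat{\mathcal P}^n$ with $n\le(6\iota+2)|T|^2+1$.*

We can now state our main result.

**Theorem 12.** *For asynchronous programs whose finite abstractions $\hat{\mathcal P}^n$ are computable, there is a sound analysis that answers "safe" whenever all $\tilde{\mathcal P}_m^n$ are safe. Moreover:*

- *(a) if all predicates have finite width, and upper bounds are given, it is faithful;*
- *(b) if the predicates are equational, it is faithful;*
- *(c) if all predicates have finite index, and upper bounds are given, it answers "safe" whenever all $\hat{\mathcal P}^n$ are safe.*

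*An alarm comes with an error path of $\tilde{\mathcal P}$ in cases (a) and (b), and of $\hat{\mathcal P}$ in case (c). Once the abstraction is built, the running time is Ackermannian in the input size and the given bounds.*

*Proof.* In case (c), take $\mathcal A=\hat{\mathcal P}$, computed by Lemma 11, with the exact total bound of Lemma 9. Otherwise take $\mathcal A=\tilde{\mathcal P}$. For this system, use Lemma 10 in case (b). In all remaining cases use Lemma 9, with $\mathcal W$ the inter-thread predicates that have a given width bound. In case (a) this bound is total.

Compute $U$, and answer *safe* exactly if it contains no initial configuration of $\mathcal A$. Soundness follows from Theorem 7(1), the comparison with the closure from 7(2), and (a)–(c) from 7(3). For a total bound, each element of $U_{j+1}\setminus U_j$ has a transition into $U_j$. Following such transitions gives the error path. ∎

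The program of Theorem 1 shows that the gain over the closure is strict.

## 5 The Limits of Faithful Analysis

Can a different algorithm be faithful for all predicates? Theorem 2 leaves this open, since its abstract errors may be spurious. With a predicate of infinite width, however, the program and its abstraction can both simulate a counter machine exactly.

**Theorem 13.** *Let $Q$ have infinite width. There is no faithful analysis for the inputs whose predicates are $Q$, one predicate of the form $G(s,l)\wedge G(s,l_P)$, and predicates over shared variables. For $Q=(l\ne l_P)$ over $\mathbb Z$, this holds already for programs and predicates in quantifier-free linear integer arithmetic.*

Here programs may have variables that $Q$ does not mention. For general $Q$, the statements and the relation $G$ depend on $Q$, and need not lie in a prescribed logic. The last sentence of the theorem shows that Theorem 12(b) does not extend to linear inequalities over $\mathbb Z$.

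**Corollary 14 (from Thm. 7, Lemma 9, Thm. 13).** *Let $Q$ be a predicate. The inputs whose predicates are $Q$ and any number of predicates of width at most 1 admit a faithful analysis exactly if $Q$ has finite width.*

Where faithful analysis is possible, it is expensive even without inter-thread predicates.

**Theorem 15.** *Every faithful analysis for programs and single-thread predicates in linear integer arithmetic decides an Ackermann-hard problem, through an elementary reduction. In particular, it does not run in primitive recursive time.*

## 6 Comparison with Related Work

The closest work is that of Kaiser, Kroening and Wahl [17]; our statements about it refer to the technical report. We take from it the predicates, both abstractions, the encoding of counters by numbers of threads, and the idea that the monotonicity of the input program should be exploited. Their closure remains sound, so proofs obtained with it are unaffected by Theorem 1. Single-thread predicates were treated for fixed thread counts in [6]. Theorem 12(c) covers that predicate language for unboundedly many threads.

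Discarding processes that block a step goes back to Bingham and Hu [5] and to monotonic abstraction [4]. Constrained monotonic abstraction [3] refines the order after a spurious counterexample, and Ganjei et al. [14] combine it with predicate abstraction and counting. These methods overapproximate the non-monotone system they are given. By Theorem 2, no method that does so for $\tilde{\mathcal P}$ can always terminate and be faithful.

Proof spaces [11], thread-modular proofs at many levels [15] and decidable invariant inference [20] measure completeness against a class of proofs or universal invariants. Our yardstick is the reachable set of the abstraction. That set can express existential facts, such as the presence of a thread of type $g$ in Theorem 1.

Several of our tools are known. Orders that preserve thresholds, guards or occupied local states appear in [21, 16, 7]. There the system is monotone for the order, or is overapproximated until it is. Simple sets are the counting sets of [9]. Duplicating a process is the familiar copycat argument, see e.g. [8]. Our iteration resembles those for monotonic games [1]: one player pads, and the other takes a step. The index is the co-matching index, whose connection with small witness sets is used in [10]. The Helly property behind Lemma 10 is an instance of the absence of Keisler's finite cover property [18]. What is new, to our knowledge, is the use of an upward-closed underapproximation of the abstract predecessors that stays sound for the concrete program, together with the conditions for faithfulness.

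## 7 Concluding Remarks

The safety of a predicate abstraction with unboundedly many threads is undecidable, and the monotone closure does not preserve it. For predicates of known finite width, and for equational predicates, one can nevertheless always either verify the program or exhibit an error of the parametric abstraction. For predicates of known finite index, that error can be found in the existential abstraction.

Some useful predicate sets fall outside these classes. The one used for the ticket lock in [17] combines $l\ne l_P$ with an inequality. For such sets the interior retains every proof that the closure finds, and Theorem 13 shows that faithfulness cannot be guaranteed in general.

# Supplemental Material

## A Counter Machines as Programs

Our three lower bounds share one construction. A counter machine $M$ has finite control, counters over $\mathbb N$ that start at 0, and instructions $(q,\mathit{op},q')$. It *halts* if some run reaches a halting control state. We use two known facts.

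- Halting is undecidable for two counters with operations $\mathit{inc}_i$, $\mathit{dec}_i$ and the zero test $\mathit{zero}_i$ [19].
- Halting is Ackermann-hard for arbitrarily many counters with operations $\mathit{inc}_i$, $\mathit{dec}_i$ and $\mathit{reset}_i$, which sets counter $i$ to 0 [23]. This is coverability for reset nets.

By recording the last instruction in the control state, we may assume that the pair $(q,q')$ determines the instruction.

The program for $M$ keeps the control state in a shared variable, with one predicate for each of its values. Its locations are $\mathit{idle}$, $\mathit{err}$, and one location $d_i$ per counter. All threads start at $\mathit{idle}$. Each instruction becomes an atomic statement that checks and updates the control state. For $\mathit{inc}_i$ the active thread moves from $\mathit{idle}$ to $d_i$, and for $\mathit{dec}_i$ it moves back. Tests and resets are executed by an idle thread, which stays idle. In a halting control state, an idle thread may move to $\mathit{err}$.

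Each proof below adds variables, guards and predicates to this skeleton. Along any execution of $\tilde{\mathcal P}$, all threads agree on the control bits, and passive threads keep their locations. The type change of the active thread identifies the statement. Different passive threads may use different realizations of an abstract step, but all of these realizations execute the same statement.

## B Proof of Theorem 2

Let $M$ have two counters and zero tests. Add a shared variable $z\in\{0,1,2\}$, which is initially 0 and never modified. Guard increments and decrements by $z=0$, and $\mathit{zero}_i$ by $z=i$. Add the predicates $E_i=(\mathit{pc}=d_i\wedge z\ne i)$ for $i=1,2$.

In $\tilde{\mathcal P}$, a thread enters $d_i$ with its bit for $E_i$ true, and keeps this bit while it is passive. Every realization of $\mathit{zero}_i$ has $z=i$, so that step requires $d_i$ to be empty. The numbers of threads at $d_1$ and $d_2$ therefore follow a run of $M$. If some $\tilde{\mathcal P}^n$ is unsafe, then $M$ halts.

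Conversely, take a halting run whose counter sum stays at most $n-2$. Represent each of its steps by a concrete $n$-thread step with the corresponding control states and locations. Choose $z=i$ for $\mathit{zero}_i$, and $z=0$ otherwise. When $z=i$, no thread is at $d_i$. So in all these states the bit for $E_j$ is true exactly for the threads at $d_j$. Consecutive steps thus agree on their configurations, and together with the move to $\mathit{err}$ they form an error path of $\hat{\mathcal P}^n$.

Since $\tilde{\mathcal P}$ contains $\hat{\mathcal P}$, each of the two is unsafe for some $n$ exactly if $M$ halts. ∎

## C Proof of Lemma 6

*Predecessors.* It suffices to show, for $c_t\ge|T|B+1$, that $c\in\mathrm{Pre}(X)$ exactly if $c+\mathbf 1_t\in\mathrm{Pre}(X)$.

A flow from $c$ into $X$ has at least $|T|B$ passive threads of type $t$, so $f(t,t')\ge B$ for some $t'$. Increase this entry by one. The result is again a flow of $\mathcal A$. Its target is still in $X$, because entry $t'$ of the target was already at least $B$.

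A flow from $c+\mathbf 1_t$ into $X$ has at least $|T|B+1$ passive threads of type $t$, so $f(t,t')\ge B+1$ for some $t'$. Decrease this entry by one. Both it and entry $t'$ of the target stay at least $B$. We obtain a flow of $\mathcal A$ from $c$ into $X$.

Each table entry is found by enumerating the finitely many flows with a given source.

*Interior.* Write $c\equiv\bar c$ if the two vectors agree after truncation at $B$. Suppose $c\equiv\bar c$, $\bar c\in\mathrm{Int}(X)$ and $c\preceq d$. Set $\bar d_t=d_t$ if $c_t<B$, and $\bar d_t=\bar c_t$ otherwise. Then $\bar c\preceq\bar d$ and $\bar d\equiv d$, so $d\in X$. Hence $c\in\mathrm{Int}(X)$.

*Upward closure.* Suppose $c\in X$, $c\sqsubseteq d$ and $d\equiv\bar d$. Set $\bar c_t=c_t$ if $c_t<B$, and $\bar c_t=\bar d_t$ otherwise. Then $\bar c\equiv c$. Also $\bar c\sqsubseteq\bar d$, because $c_t<B\le d_t$ forces $c_t>K$. Hence $\bar d\in{\uparrow}X$.

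Finally, let $c\in\{0,\dots,B\}^T$. Truncating any $d\succeq c$ at $B$ gives again a vector $\succeq c$, and every $d\sqsubseteq c$ has entries at most $B$. The last two tables can thus be computed within $\{0,\dots,B\}^T$. ∎

## D Proof of Theorem 7

*Termination and cost.* Let $B_0=\max(B,K+2,|T|)$ and $B_{j+1}=B_j^2+1$. By Lemma 6, $U_j$ is $B_j$-simple, with a computable table. Each $U_j$ is upward closed for $\sqsubseteq$.

As long as $U_{j+1}\ne U_j$, choose $c^j\in U_{j+1}\setminus U_j$ with entries at most $B_{j+1}$. For $i<j$ we have $c^i\not\sqsubseteq c^j$, since otherwise $c^j\in U_{i+1}\subseteq U_j$. The map
$$
c\mapsto\big(c_t,\ \max(K+1-c_t,0)\big)_{t\in T}
$$
is an order embedding of $\sqsubseteq$ into the componentwise order on $\mathbb N^{2|T|}$. By Dickson's Lemma the sequence $(c^j)$ is finite. So $U_{j+1}=U_j$ for some $j$, and then $U=U_j$.

For the cost we use the length function theorem ([12]; see [22, Sects. 3.2 and 4]). For a fixed increasing primitive recursive $\gamma$, it says that a sequence in $\mathbb N^k$ with no increasing pair, whose $j$th element has entries at most $\gamma^j(N)$, has length Ackermannian in $k+N$. It applies with $\gamma(x)=x^2+1$ and $N=B_1$. Round $j$ takes time elementary in $B_j$. The total time is thus primitive recursive in $B_0$ and the number of rounds, and hence Ackermannian.

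*Claim 1.* Write $v\models c$ if there are an extension $w$ of $v$ and a set $Y$ of threads of $w$, containing the threads of $v$, such that $c$ counts the types that the threads in $Y$ have in $w$. If $\mathcal A=\hat{\mathcal P}$, we require $Y$ to contain all threads of $w$. Clearly $v\models\alpha(v)$. The relation has two further properties.

(i) *If $v\models c$ and $c\preceq d$, then $v\models d$.* Whenever $c_t<d_t$, we have $t\in\Pi$, and $w$ has more than $K$ threads of type $t$. Extend $w$ as in Definition 4, and add one new thread of type $t$ to $Y$. Repeat until $d$ is reached. If $\mathcal A=\hat{\mathcal P}$, the bound is exact, so $Y$ continues to contain all threads.

(ii) *If $v\models d$ and $v\to v'$, then $\mathcal A$ has a transition $d\to d'$ with $v'\models d'$.* Take the same step in $w$. It leads to an extension $w'$ of $v'$. Let $d'$ count the types of $Y$ in $w'$. For $\hat{\mathcal P}$, the transition $d\to d'$ is the image of $w\to w'$. For $\tilde{\mathcal P}$, the step $w\to w'$ is a realization for each passive thread in $Y$.

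We show by induction on $j$ that $c\in U_j$ whenever $v\models c$ and $v$ reaches an error in exactly $j$ steps. For $j=0$, the set $Y$ contains a thread at $\mathit{err}$. Now let $v\to v'$, where $v'$ reaches an error in $j$ steps, and take any $d\succeq c$. By (i) and (ii) there is a transition $d\to d'$ with $v'\models d'$. By induction $d'\in U_j$, so $d\in\mathrm{Pre}(U_j)$. As $d$ was arbitrary, $c\in\mathrm{Int}(\mathrm{Pre}(U_j))\subseteq U_{j+1}$.

*Claim 2.* Let $W$ be the set of configurations from which $\tilde{\mathcal P}_m$ can reach an error. Then $\mathit{Err}\subseteq W$. Also $\mathrm{Pre}(W)\subseteq W$, since the closure has all transitions of $\mathcal A$. An additional passive thread can accompany any step of the closure, either through $\tilde{\mathcal R}$ or by moving to the sink. So ${\uparrow}W=W$. Since $\mathrm{Int}(X)\subseteq X$, induction gives $U_j\subseteq W$.

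*Claim 3.* For a total bound, ${\uparrow}\mathrm{Int}(X)=\mathrm{Int}(X)\subseteq X$. Thus $U_{j+1}\subseteq U_j\cup\mathrm{Pre}(U_j)$, and the claim follows by induction. ∎

## E Proof of Lemma 9

Call a thread $a$ *clonable* in a state if $Q_i(s,l_a,l_a)$ holds for each of its true bits $i$. Append a copy of such a thread. For an old thread $b\ne a$, the set of valuations held by the threads other than $b$ is unchanged, and so is the type of $b$. For $a$, this set gains $l_a$. Its true bits stay true by clonability, and its false bits stay false. The copy has the same valuation as $a$ and sees the same set, so it has the same type.

A single-thread predicate never prevents cloning. So a non-clonable thread with type in $\Pi$ has a true bit for some $Q\in\mathcal W$ with $\neg Q(s,l_a,l_a)$. If $a_1,\dots,a_k$ are such threads for the same $Q$, then $Q(s,l_{a_i},l_{a_j})$ holds exactly for $i\ne j$. Hence $k$ is at most the width of $Q$. Among more than $K$ threads of a type in $\Pi$, one is therefore clonable. ∎

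## F Proof of Lemma 10

We first prove a Helly property.

**Claim.** *Let $X_1,\dots,X_n\subseteq D^r$ each be defined by a Boolean combination of at most $e$ linear equations. If they have no common point, then some subfamily of at most $(e+1)^r$ of them has none.*

Let $V\ne\emptyset$ be the intersection of $D^r$ with an affine subspace of $\mathbb Q^r$, and let $\delta$ be the dimension of its affine hull. We show by induction on $\delta$ that some subfamily of size at most $(e+1)^\delta$ has no common point in $V$.

The set $V$ contains a translate of a lattice of rank $\delta$, and a nonzero polynomial cannot vanish on all of $\mathbb Z^\delta$. So there is a point $z\in V$ at which each of the finitely many equations is false, unless it holds throughout $V$. Choose $X_b$ with $z\notin X_b$. If $\delta=0$, this set suffices. Otherwise, every point of $V\cap X_b$ satisfies an equation of $X_b$ that is false at $z$. Hence $V\cap X_b$ is covered by at most $e$ sets of the same form as $V$ and of smaller dimension. By induction, $1+e(e+1)^{\delta-1}\le(e+1)^\delta$ sets suffice. Taking $V=D^r$ proves the claim.

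Now fix a state $(s;l_1,\dots,l_n)$ and a type $t$. Let $J$ be the set of false bits of $t$. We seek a valuation $x$ for the new thread and, for each $i\in J$, a valuation $y_i$ that makes its bit $i$ false. Say that a valuation $y$ *respects* thread $b$ if $Q_j(s,l_b,y)$ holds for every true bit $j$ of $b$. Let $X_b$ be the set of tuples $(x,(y_i)_{i\in J})$ of local valuations such that:

1. $x$ has the location of $t$, and $\neg Q_i(s,x,y_i)$ for all $i\in J$;
2. for every true bit $j$ of $t$, we have $Q_j(s,x,l_b)$, and $Q_j(s,x,y_i)$ for all $i\in J$;
3. $x$ respects $b$;
4. each $y_i$ equals $l_b$ or respects $b$.

These conditions, together with the finite ranges of variables, form a Boolean combination of linear equations. Bounds $e$ and $r$ on the numbers of equations and unknowns can be read off the predicates and the ranges. They do not depend on the state, on $b$ or on $t$. Put $K=(e+1)^r$.

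Each thread $a$ of type $t$ supplies a tuple: let $x=l_a$, and let $y_i$ be the valuation of another thread that makes bit $i$ of $a$ false. This tuple lies in $X_b$ for every $b\ne a$. For condition 4, note that the thread holding $y_i$ is either $b$ itself or another thread, which then respects $b$.

Suppose more than $K$ threads have type $t$. Then any $K$ or fewer of the sets $X_b$ have a common point. By the claim, all of them have a common point $(x,(y_i))$. Append a thread with valuation $x$, and one thread for each $y_i$ that is not the valuation of an old thread.

By conditions 3 and 4, every new thread respects every old thread, so the old types are unchanged. By condition 2, the thread holding $x$ has all true bits of $t$. Each $y_i$ is held by another thread, old or new, so by condition 1 it also has the false bits and the location of $t$. ∎

## G Proof of Lemma 11

Fix a state and an inter-thread predicate $Q$ of index $k$. A *witness* for thread $a$ is a thread $y\ne a$ with $\neg Q(s,l_a,l_y)$. Let $W$ be an inclusion-minimal set that contains a witness for every thread whose bit for $Q$ is false. We show that $|W|\le3k$.

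By minimality, each $y\in W$ is the only witness in $W$ for some thread $a(y)\ne y$. Consider the graph on $W$ with the edges $\{y,a(y)\}$ for $a(y)\in W$. No subgraph has more edges than vertices, so every nonempty subgraph has a vertex of degree at most 2. The graph is therefore 3-colorable. For $y,y'$ in one color class we have $y'\ne a(y)$, and hence
$$
Q(s,l_{a(y)},l_{y'})\iff y\ne y' .
$$
Each class thus gives a pattern, and has at most $k$ elements.

Now consider a concrete step with flow $(a,a',f)$. Mark such a set $W$ for each inter-thread predicate, both before and after the step. At most $6\iota$ threads are marked. If $f(p,p')\ge6\iota+3$, we can delete an unmarked passive thread that changes from $p$ to $p'$. True bits stay true, and false bits keep a witness. This gives a concrete step with $f(p,p')$ decreased by one.

By Appendix E, and since width is at most index, at most $2\iota$ threads fail to be clonable before or after the step. If $f(p,p')\ge6\iota+2$, some passive thread that changes from $p$ to $p'$ is clonable in both states. Appending a copy of it gives a concrete step with $f(p,p')$ increased by one.

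So the flows are $(6\iota+2)$-simple. Deleting and copying threads preserves initial states, and the same argument applies to the initial configurations. ∎

## H Proof of Theorem 13

Regard the shared and local variables of $Q$ as data variables $\sigma$ and $x$. Since $Q$ has infinite width, we can fix, for every $N$, valuations $\sigma^N$ and $x^N_{-N},\dots,x^N_N$ with
$$
Q(\sigma^N,x^N_i,x^N_j)\iff i\ne j .
$$
For each $N$, these local valuations are pairwise distinct. We omit their superscript.

Let $M$ have two counters and zero tests. Add to the skeleton the variables $\sigma$ and $x$, and shared variables $N,h_1,h_2\in\mathbb N$. Initially $N$ is arbitrary, $\sigma=\sigma^N$, $h_1=h_2=0$ and $x=x_0$. The variables $N$ and $\sigma$ are never modified. With $\varepsilon_1=1$ and $\varepsilon_2=-1$, the statements are as follows.

| Operation | Guard | Updates, in order |
|---|---|---|
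| $\mathit{inc}_i$ | $h_i<N$ | $h_i:=h_i+1;\ \ x:=x_{\varepsilon_ih_i}$ |
| $\mathit{dec}_i$ | $0<h_i\le N$ and $x=x_{\varepsilon_ih_i}$ | $h_i:=h_i-1;\ \ x:=x_0$ |
| $\mathit{zero}_i$ | $h_i=0$ | none |

Let $G(s,l)$ say that $\sigma=\sigma^N$, that $h_1,h_2\le N$, and that one of the following holds:

- the thread is idle and $x=x_0$;
- the thread is at some $d_i$, and $x=x_{\varepsilon_ij}$ for some $1\le j\le h_i$.

Add the predicates $Q$ and $H=G(s,l)\wedge G(s,l_P)$.

*If $M$ halts, then $\mathcal P$ is unsafe.* Choose $N$ to bound the counters on a halting run, and take $2N+2$ threads. Follow the run, with $h_i$ equal to counter $i$. The threads at $d_i$ hold exactly the valuations $x_{\varepsilon_ij}$ for $1\le j\le h_i$, so each required statement is enabled.

*If $\tilde{\mathcal P}$ is unsafe, then $M$ halts.* We show that, until the first error, every thread has a true bit for $H$, and every thread at $d_1$ or $d_2$ has a true bit for $Q$. This holds initially.

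Consider an abstract step, a passive thread $p$, and a realization for $p$. The active thread has a true bit for $H$. So *all* threads of the realization satisfy $G$ before the step. In a state where all threads satisfy $G$, a thread's bit for $Q$ is true exactly if no other thread has the same value of $x$.

- For $\mathit{inc}_i$, the active thread takes a value that, by $G$, no thread held. All threads satisfy $G$ afterwards, and the active thread's bit for $Q$ is true. If $p$ is at $d_1$ or $d_2$, its value stays unique.
- For $\mathit{dec}_i$, the active thread is at $d_i$, so its bit for $Q$ is true. It is therefore the only holder of $x_{\varepsilon_ih_i}$, and all threads satisfy $G$ after $h_i$ decreases. If $p$ is at $d_1$ or $d_2$, its value differs from $x_0$ and stays unique.
- For $\mathit{zero}_i$, only the control state changes. Since $h_i=0$ and $p$ satisfies $G$, the thread $p$ is not at $d_i$.

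This proves the invariant. The last case also shows that $\mathit{zero}_i$ is taken only when $d_i$ is empty. The numbers of threads at $d_1$ and $d_2$ thus follow a run of $M$, which halts if $\mathit{err}$ is reached.

*The reduction.* The initial bits for $Q$ and $H$, and the effect of each kind of statement on locations and these bits, form a finite table that does not depend on $M$. With this table built in, an algorithm computes the template from $M$. A faithful analysis must answer *alarm* if $M$ halts, and *safe* otherwise. It would decide halting.

For $Q=(l\ne l_P)$, take $x_j=j$ and omit $\sigma$, $N$ and all conditions on them. The statements are then linear, and $G$ becomes
$$
(\mathit{pc}=\mathit{idle}\wedge l=0)\ \vee\ (\mathit{pc}=d_1\wedge0<l\le h_1)\ \vee\ (\mathit{pc}=d_2\wedge-h_2\le l<0).
$$
This proves the last claim of the theorem. ∎

## I Proof of Theorem 15

Let $M$ have increments, decrements and resets. Add to the skeleton a shared integer $e_i$ for each counter and a local integer $l$, all initially 0. The statement for $\mathit{inc}_i$ sets $l:=e_i$. The statement for $\mathit{dec}_i$ has the guard $l=e_i$. The statement for $\mathit{reset}_i$ sets $e_i:=e_i+1$. Add the single-thread predicates $l=e_i$ and $l\le e_i$. Call a thread at $d_i$ *live* if its bit for $l=e_i$ is true.

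In $\tilde{\mathcal P}$, a thread enters $d_i$ with both bits for $e_i$ true. While it is passive, statements other than $\mathit{reset}_i$ preserve these two bits. The statement $\mathit{reset}_i$ turns $l\le e_i$ into $l<e_i$. So every thread at $d_i$ keeps a true bit for $l\le e_i$, and none is live immediately after $\mathit{reset}_i$. Only a live thread can execute $\mathit{dec}_i$. The numbers of live threads therefore follow a run of $M$. If some $\tilde{\mathcal P}^n$ is unsafe, then $M$ halts.

Conversely, $\mathcal P^{k+2}$ can follow a halting run of length $k$ and then reach $\mathit{err}$. Hence a faithful analysis answers *alarm* exactly if $M$ halts. The template is computable from $M$ in elementary time, by satisfiability checks in linear integer arithmetic over two threads. ∎
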